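# A Gauss–Markov theorem up to logarithms for smooth support vector regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear regression with $m$ samples, an arbitrary fixed design matrix of full column rank, and independent errors with a common, unknown, symmetric log-concave density. We give an algorithm that assigns to each sample its own tube width, smoothing parameter and weight, and solves $O(\log m)$ smooth $\varepsilon$-insensitive regression problems. Its output is unbiased. For every linear functional of the coefficients, its standard error is within a factor $O(\log^3 m)$ of the minimax root mean square error over all estimators, including nonlinear ones that know the density. We also determine this minimax error, within a factor $O(\log m)$ on either side, by a matrix fixed point equation. All constants are universal. The lower bound rests on an inequality of Cramér–Rao type that remains informative when the Fisher information is infinite.

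**Keywords** Support vector regression · $\varepsilon$-insensitive loss function · Gauss–Markov theorem · Adaptive estimation · Log-concave noise

## 1 Introduction

Support vector regression (SVR) [19] fits data $(A_1,y_1),\dots,(A_m,y_m)\in\mathbb R^n\times\mathbb R$ while ignoring residuals inside a tube of half-width $\varepsilon$. Its loss is built from $|x|_\varepsilon=\max\{0,|x|-\varepsilon\}$. Lee, Hsieh and Huang [13] smoothed $|x|_\varepsilon^2$ in order to apply Newton's method. Gu, Chen, Ko, Lee and Chen [11] introduced the twice continuously differentiable smoothing

$$
\phi_\varepsilon(x,\alpha)=\begin{cases}(|x|-\varepsilon)^2+\frac13\alpha^2&\text{if }|x|\ge\varepsilon+\alpha,\\ \frac1{6\alpha}(|x|-\varepsilon+\alpha)^3&\text{if }\varepsilon-\alpha<|x|<\varepsilon+\alpha,\\ 0&\text{if }|x|\le\varepsilon-\alpha,\end{cases}\tag{1}
$$

which we use for $0<\alpha\le\varepsilon$. Their work shows how to compute the fit once the tube and the weight of the loss are given. We ask how these parameters should be chosen, and how accurate the fit can then be.

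We work with the model

$$
y=A\omega^*+\xi.\tag{2}
$$

The matrix $A\in\mathbb R^{m\times n}$ is fixed and has full column rank. Zero rows are deleted, and an intercept is a column of ones. The errors $\xi_i$ are independent with a common even log-concave density $f$. These assumptions hold throughout. The best accuracy for a functional $c^T\omega^*$, such as one coefficient or the prediction at one point, is

$$
\mathcal M(c)=\inf_T\ \sup_{\omega^*\in\mathbb R^n}\mathbb E\,\big(T(y)-c^T\omega^*\big)^2,
$$

where the estimator $T$ may depend on $A$, $c$ and $f$.

The Gauss–Markov theorem says that least squares is the best *linear* unbiased estimator, for every $A$ and every $c$. Among all estimators it can be far from the best. With uniform noise, the sample mean has error of order $m^{-1/2}$ and the midrange has error of order $m^{-1}$. We seek a statement that keeps "every $A$ and every $c$" and drops linearity.

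Earlier work treats parts of this problem. The choice of $\varepsilon$ was studied asymptotically in [15,16], and asymptotic adaptation under finite Fisher information in [3]. In finite samples, adaptation to irregular noise was obtained for location estimation in [10,12,20]. The result of Wang and Gao [20] loses no logarithm, so it is sharper than ours in that case. Compton and Schramm [9] obtain Hellinger modulus rates in random design regression with unknown symmetric log-concave errors, and Yi and Neykov [21] treat uniform errors. The $\rho$-estimators of [1] allow general designs under an overall Hellinger loss. These finite-sample regression bounds concern the aggregate error. To our knowledge, they do not determine $\mathcal M(c)$ for a general $A$ and $c$, even when $f$ is known.

In this paper, we define a matrix $\Sigma=\Sigma(A,f)$ by a fixed point equation and prove that, with $L=\log(em)$,

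$$
C^{-1}L^{-2}\,c^T\Sigma c\ \le\ \mathcal M(c)\ \le\ CL^2\,c^T\Sigma c\qquad\text{for all }c\in\mathbb R^n.\tag{3}
$$

We then construct one unbiased estimator $\hat\omega$, which uses neither $f$ nor $c$, such that

$$
\operatorname{Var}(c^T\hat\omega)\ \le\ CL^6\,\mathcal M(c)\qquad\text{for all }c\in\mathbb R^n.\tag{4}
$$

It minimizes a weighted sum of losses (1) and squared losses, with no ridge penalty. The key is to let the tube depend on the sample. A sample whose fitted value is well determined can receive a tube reaching far into the tail of the noise. No condition is placed on leverages, on the conditioning of $A$, or on $n/m$.

Section 2 defines $\Sigma$. Sections 3 and 4 prove the lower and upper bounds in (3). Section 5 gives the algorithm and proves (4). Section 6 treats nonlinear kernels and examples. We write $A_i^T$ for the $i$-th row of $A$, $\preceq$ for the positive semidefinite order, and $\|c\|_\Gamma=(c^T\Gamma c)^{1/2}$. The letter $C$ denotes universal constants that may change from line to line.

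## 2 The noise profile and an information matrix

Let $S(x)=\mathbb P(|\xi_1|>x)$, and let $Q:(0,1]\to[0,\infty)$ be its inverse. The variables $S(|\xi_i|)$ are uniform on $(0,1)$. For $x$ in the interior of the support of $f$, define the Mills ratio and its quantile form by

$$
\mu(x)=\frac{S(|x|)}{2f(x)},\qquad s(u)=\mu(Q(u)),\qquad s_0=s(1).
$$

For a function $G$ of $\xi$, put $|\nabla G|_\mu^2=\sum_i\mu(\xi_i)^2(\partial_iG)^2$.

**Lemma 2.1** *The following hold.*

(a) *As a function of $|x|$, $\mu$ is nonincreasing and 1-Lipschitz.*

(b) *$s(u)$ is nondecreasing, $s(u)/u$ is nonincreasing, and $Q(v)-Q(u)=\int_v^u s(t)\,dt/t$.*

(c) *Let $q\ge2$. Then $\|\xi_i\|_{L^q}\le qs_0$, and every odd, locally Lipschitz $G\in L^q$ satisfies $\|G\|_{L^q}\le q\,\big\||\nabla G|_\mu\big\|_{L^q}$.*

*Proof* (a) For $x\ge0$ we have $\mu(x)=\int_0^\infty f(x+t)/f(x)\,dt$, which is nonincreasing by log-concavity. For $0\le x<x'$, splitting $\int_x^\infty f$ at $x'$ gives $\mu(x)\le x'-x+\mu(x')$.

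(b) Use (a) and $s(u)/u=1/(2f(Q(u)))=-Q'(u)$.

(c) Write $\xi_i=\operatorname{sgn}(E_i)\,Q(e^{-|E_i|})$, where the $E_i$ are independent with density $\frac12e^{-|x|}$. Then $d\xi_i/dE_i=\mu(\xi_i)\le s_0$, which gives the first claim. The law of $(E_1,\dots,E_m)$ satisfies the Poincaré inequality $\operatorname{Var}F\le4\,\mathbb E\|\nabla F\|^2$ [4]. Applied to the centered function $\operatorname{sgn}(G)|G|^{q/2}$, it gives

$$
\mathbb E|G|^q\le q^2\,\mathbb E\big[|G|^{q-2}|\nabla G|_\mu^2\big].
$$

Hölder's inequality completes the proof. □

We measure the information in a sample whose fitted value is known to accuracy $\sigma>0$ by

$$
\kappa(\sigma)=\frac1{s_0^2}+\int_0^1\frac{du}{s(u)^2+\sigma^2}.
$$

The next lemma uses only the two monotonicity properties in Lemma 2.1(b).

**Lemma 2.2** *The following hold.*

(a) *$\kappa(\sigma)$ is nonincreasing and $\sigma\kappa(\sigma)$ is nondecreasing.*

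(b) *For $0<u\le1$, we have $\kappa(\sigma)\le s_0^{-2}+\int_u^1s(v)^{-2}dv+2u/(s(u)\sigma)$.*

(c) *If $r=s(W)^2$ with $W$ uniform on $(0,1)$, then for $R>0$,*

$$
\Big(\mathbb E\frac1{r+R}\Big)^2\le27\,\kappa(\sqrt R)\ \mathbb E\frac r{(r+R)^2}.
$$

*Proof* (a) The first claim is clear. Let $t\ge1$. We have $ts(v/t)\ge s(v)$ for $v\le1$, and $ts(v/t)\ge vs_0$ for $1\le v\le t$. Hence

$$
\int_0^1\frac{du}{s(u)^2+\sigma^2/t^2}=t\int_0^t\frac{dv}{t^2s(v/t)^2+\sigma^2}\le t\int_0^1\frac{dv}{s(v)^2+\sigma^2}+\frac{t-1}{s_0^2}.
$$

This says that $\kappa(\sigma/t)\le t\kappa(\sigma)$.

(b) On $(0,u)$, use $s(v)\ge vs(u)/u$ and integrate.

(c) Put $k=\mathbb E(r+R)^{-1}$ and $k'=\mathbb E\,r(r+R)^{-2}$. Differentiating $\sigma\kappa(\sigma)$ gives $2(k-k')\le k+s_0^{-2}$. If $k\ge2s_0^{-2}$, then $k'\ge k/4$, which suffices because $k\le\kappa(\sqrt R)$. Otherwise $k(s_0^2+R)\le3$. Since $Ws_0\le s(W)\le s_0$, we then have

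$$
k'\ge\frac{s_0^2}{3(s_0^2+R)^2}\ge\frac{s_0^2k^2}{27}\ge\frac{k^2}{27\kappa(\sqrt R)}.\qquad\square
$$

For a positive definite matrix $\Gamma$, define

$$
\mathcal T(\Gamma)=\Big(\sum_{i=1}^m\kappa(\|A_i\|_\Gamma)\,A_iA_i^T\Big)^{-1}.
$$

The following contraction argument is the one used by Cohen and Peng [8] for Lewis weights.

**Proposition 2.1** *The following hold.*

(a) *There is a unique positive definite $\Sigma$ with $\mathcal T(\Sigma)=\Sigma$.*

(b) *Let $K_0\ge1$. If $\mathcal T(\Gamma)\preceq K_0\Gamma$, then $\Sigma\preceq K_0^2\Gamma$. If $\Gamma\preceq K_0\mathcal T(\Gamma)$, then $\Gamma\preceq K_0^2\Sigma$.*

(c) *$\Sigma^{-1}\preceq9m\,s_0^{-2}A^TA$.*

*Proof* (a) By Lemma 2.2(a), $\Gamma\preceq K\Gamma'$ with $K\ge1$ implies $\mathcal T(\Gamma)\preceq\sqrt K\,\mathcal T(\Gamma')$. Thus $\mathcal T$ is a contraction in the complete metric $\log\min\{K\ge1:K^{-1}\Gamma'\preceq\Gamma\preceq K\Gamma'\}$.

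(b) Take the least $K\ge1$ with $\Sigma\preceq K\Gamma$. Then $\Sigma=\mathcal T(\Sigma)\preceq\sqrt K K_0\Gamma$, so $K\le K_0^2$. The second claim is proved in the same way.

(c) Suppose $v^T\Sigma^{-1}v=1$, so that $|A_i^Tv|\le\|A_i\|_\Sigma$. Lemma 2.2(b) with $u=1$ gives

$$
1=\sum_i\kappa(\|A_i\|_\Sigma)(A_i^Tv)^2\le\frac{\|Av\|^2}{s_0^2}+\frac{2\sqrt m\,\|Av\|}{s_0}.
$$

Therefore $\|Av\|\ge s_0/(3\sqrt m)$. □

## 3 A lower bound for all estimators

The Cramér–Rao inequality averages the information and then inverts it, which gives nothing for uniform noise. The next theorem inverts first and averages afterwards. Its proof uses the Bayesian Cramér–Rao method with a random direction, as in [5]. The estimate for the entrywise square of $\Pi$ below is familiar from the volumetric barrier [18].

**Theorem 3.1** *Let $D$ be the random diagonal matrix with entries $D_i=\mu(\xi_i)^{-2}$. For every $c\in\mathbb R^n$,*

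$$
\mathcal M(c)\ge\tfrac14\,\mathbb E\,c^T(A^TDA)^{-1}c.
$$

*Proof* Fix $\lambda>0$ and draw $\omega^*\sim N(0,\lambda^{-1}I)$ independently of $\xi$. Define the following functions of $\xi$:

$$
H=\lambda I+A^TDA,\qquad X=H^{-1}c,\qquad U=AX.
$$

It suffices to prove, for bounded measurable $T$, that

$$
\mathbb E\big(T(y)-c^T\omega^*\big)^2\ge\tfrac14\,\mathbb E\,c^TX.\tag{5}
$$

Indeed, truncation extends (5) to all $T$, and we may then let $\lambda\downarrow0$.

(i) Suppose first that $f=e^{-V}$ with $V$ smooth and $V''$ bounded. Then $1/\mu$ grows at most linearly. Consequently $U$ is bounded and locally Lipschitz, with derivatives of polynomial growth. Since $f$ has exponential tails, this justifies the integrations by parts below. By density, we may take $T$ smooth and compactly supported.

Moving $(\omega^*,\xi)$ in the direction $(X,-U)$ leaves $y$ unchanged. Integration by parts along this vector field gives

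$$
\mathbb E\,c^TX=\mathbb E\big[(c^T\omega^*-T(y))Z\big],\qquad Z=\lambda X^T\omega^*-\sum_i\big(V'(\xi_i)U_i-\partial_iU_i\big).\tag{6}
$$

The standard formula for the second moment of a divergence, obtained by two integrations by parts and mollification, gives

$$
\mathbb EZ^2=\lambda\,\mathbb E\|X\|^2+\sum_i\mathbb E\,V''(\xi_i)U_i^2+\sum_{i,j}\mathbb E\,\partial_iU_j\,\partial_jU_i.\tag{7}
$$

Put $\theta_i=\mu(\xi_i)|V'(\xi_i)|$. Since $\mu'=\mu V'-1$ on $(0,\infty)$, Lemma 2.1(a) gives $0\le\theta_i\le1$. Let $D_i'$ be the derivative of $D_i$ in $\xi_i$, and set

$$
x_i=D_i'U_i/D_i,\qquad P=AH^{-1}A^T,\qquad\Pi=D^{1/2}PD^{1/2}.
$$

Then

$$
|x_i|=2(1-\theta_i)\sqrt{D_i}\,|U_i|,\qquad\partial_jU_i=-P_{ij}D_jx_j,\qquad0\preceq\Pi\preceq I.
$$

The symmetric matrix $(\Pi_{ij}^2)$ has nonnegative entries and row sums at most one. Hence

$$
\sum_{i,j}\partial_iU_j\,\partial_jU_i=\sum_{i,j}\Pi_{ij}^2x_ix_j\le\sum_i4(1-\theta_i)^2D_iU_i^2.
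$$

Moreover $|\partial_iU_i|\le|x_i|$, so another integration by parts yields

$$
\mathbb E\,V''(\xi_i)U_i^2=\mathbb E\big[V'(\xi_i)^2U_i^2-2V'(\xi_i)U_i\partial_iU_i\big]\le\mathbb E\big[(\theta_i^2+4\theta_i(1-\theta_i))D_iU_i^2\big].
$$

The two coefficients of $D_iU_i^2$ add up to $(2-\theta_i)^2\le4$. Thus (7) gives $\mathbb EZ^2\le4\,\mathbb EX^THX=4\,\mathbb Ec^TX$. The Cauchy–Schwarz inequality in (6) now proves (5).

(ii) For general $f$, let $f_\eta$ be its convolution with $N(0,\eta^2)$. It is even and log-concave, and falls under (i) with $0\le V''\le\eta^{-2}$. As $\eta\to0$, we have $f_\eta\to f$ in $L^1$, and the Mills ratios converge in the interior of the support of $f$. After averaging over $\omega^*$, both sides of (5) are expectations of uniformly bounded functions of $\xi$. Hence (5) passes to the limit. □

**Theorem 3.2** *For every $c\in\mathbb R^n$, we have $\mathcal M(c)\ge C^{-1}L^{-2}\,c^T\Sigma c$.*

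*Proof* Let $\tilde s(u)=s(\max\{u,1/(2m)\})$. It has both monotonicity properties of $s$ and takes values in $[s_0/(2m),s_0]$. Replacing $s$ by $\tilde s$ can only decrease $\kappa$, so Lemma 2.2(c) holds for $\tilde s$ with the original $\kappa$. Put

$$
W_i=S(|\xi_i|),\qquad r_i=\tilde s(W_i)^2,\qquad M=\sum_ir_i^{-1}A_iA_i^T,\qquad\bar\Gamma=\mathbb EM^{-1}.
$$

The event $\{\min_iW_i\ge1/(2m)\}$ has probability at least $1/2$, and $M=A^TDA$ on it. Conditioning on this event keeps the $W_i$ independent and makes each stochastically larger. Since $M^{-1}$ is nondecreasing in each $W_i$, Theorem 3.1 gives $\mathcal M(c)\ge\frac18c^T\bar\Gamma c$. By Proposition 2.1(b), it remains to prove

$$
\mathcal T(\bar\Gamma)\preceq CL\,\bar\Gamma.\tag{8}
$$

(i) Let $N_i=N_i(W)=\|A_i\|_{M^{-1}}$ and $\bar\sigma_i=\|A_i\|_{\bar\Gamma}$, so that $\mathbb EN_i^2=\bar\sigma_i^2$. We first show that $N_i$ is rarely small, by superposing independent copies as in [6].

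Take independent copies $W^{(1)},\dots,W^{(k)}$ of $W$, and define coordinatewise $W'=1-(1-\min_lW^{(l)})^k$. Then $W'$ has the law of $W$, and $W'\le kW^{(l)}$ for each $l$. The monotonicity properties of $\tilde s$ give $N_i(W')\le k\min_lN_i(W^{(l)})$. Therefore

$$
\mathbb P(N_i>kx)\le\mathbb P(N_i>x)^k\qquad(k=1,2,\dots).
$$

If $q=\mathbb P(N_i\le x)>0$, then $N_i/x$ is thus dominated by a geometric variable with second moment at most $2/q^2$. Hence $\mathbb P(N_i\le x)\le\sqrt2\,x/\bar\sigma_i$. Also $\bar\sigma_i/N_i\le2m$ always. Lemma 2.2(a) now gives

$$
\mathbb E\kappa(N_i)\le\kappa(\bar\sigma_i)\,\mathbb E\max\{1,\bar\sigma_i/N_i\}\le\big(1+\sqrt2\log(2m)\big)\kappa(\bar\sigma_i).\tag{9}
$$

(ii) Fix $c$ and let $Y_i=r_i^{-1}A_i^TM^{-1}c$. Then $A^TY=c$ and $\sum_ir_iY_i^2=c^TM^{-1}c$. We claim that

$$
(\mathbb EY_i)^2\le27\,\mathbb E\kappa(N_i)\ \mathbb E\,r_iY_i^2.\tag{10}
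$$

If the other rows do not span $\mathbb R^n$, the equation $A^TY=c$ determines $Y_i$. Then (10) follows from $\mathbb Er_i\ge s_0^2/3$ and $\kappa\ge s_0^{-2}$.

Otherwise, let $M_{-i}=M-r_i^{-1}A_iA_i^T$. The Sherman–Morrison formula gives

$$
Y_i=\frac{A_i^TM_{-i}^{-1}c}{r_i+R_i},\qquad R_i=A_i^TM_{-i}^{-1}A_i\ge N_i^2.
$$

The numerator and $R_i$ do not depend on $W_i$. Writing $\mathbb E_i$ for expectation over $W_i$, Lemma 2.2(c) gives $(\mathbb E_iY_i)^2\le27\kappa(\sqrt{R_i})\,\mathbb E_i\,r_iY_i^2$. Take square roots and expectations. The Cauchy–Schwarz inequality and $\kappa(\sqrt{R_i})\le\kappa(N_i)$ then give (10).

(iii) The number $c^T\mathcal T(\bar\Gamma)c$ is the minimum of $\sum_iz_i^2/\kappa(\bar\sigma_i)$ subject to $A^Tz=c$. Take $z=\mathbb EY$ and use (9) and (10):

$$
c^T\mathcal T(\bar\Gamma)c\le CL\sum_i\mathbb E\,r_iY_i^2=CL\,c^T\bar\Gamma c.
$$

This is (8). □

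## 4 A smooth support vector machine with one tube per sample

Put $u_j=8^{-j}$, $s_j=s(u_j)$, $p=20L$ and $B=B_0L$. Here $B_0\ge1$ is a sufficiently large universal constant. The constants $C$ in Propositions 4.1 and 4.2 do not depend on $B_0$.

A *ladder* $t$ is a sequence $0=t_0<t_1<\dots<t_J$ with $8^J\le m$. For $1\le j\le J$, define

$$
\varepsilon_j=\frac{t_j+t_{j-1}}2,\qquad\alpha_j=\frac{t_j-t_{j-1}}2,\qquad\ell_j(x)=\phi_{\varepsilon_j}(x,\alpha_j).
$$

The function $\frac12\ell_j''$ is $0$ for $|x|\le t_{j-1}$, is $1$ for $|x|\ge t_j$, and is linear in $|x|$ in between. Put $\ell_0(x)=x^2$, $\alpha_0=\alpha_1$, and $I_j=u_j/\alpha_j^2$ for $0\le j\le J$.

We assign a level $j(i)$ to each sample as follows. Start with all $j(i)=0$, and maintain

$$
\Gamma=\Big(\sum_iI_{j(i)}A_iA_i^T\Big)^{-1}.
$$

While some pair $(i,j)$ satisfies $I_j>I_{j(i)}$ and $\|A_i\|_\Gamma\le\alpha_j/B$, take the lexicographically first such pair and set $j(i)=j$. There are at most $mJ$ updates, and each decreases $\Gamma$. The final assignment therefore satisfies

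$$
j(i)=0\quad\text{or}\quad\|A_i\|_\Gamma\le\alpha_{j(i)}/B,\tag{11}
$$

$$
I_{j(i)}\ge I_j\quad\text{whenever }j=0\text{ or }\|A_i\|_\Gamma\le\alpha_j/B.\tag{12}
$$

The associated smooth support vector machine is

$$
\min_{\omega\in\mathbb R^n}\ \sum_{i=1}^m\alpha_{j(i)}^{-2}\,\ell_{j(i)}(y_i-A_i^T\omega).\tag{13}
$$

Let $\omega_t$ be its solution with the smallest $\|y-A\omega\|$, and let

$$
\mathcal F=\{i:\|A_i\|_\Gamma\le\alpha_J/B\}.
$$

When $J=0$, problem (13) is least squares, and neither $\omega_t$ nor $\mathcal F$ depends on $\alpha_0$. In that case we take $\alpha_0=s_0$ in the analysis.

We call a ladder *calibrated* if $u_j/2\le S(t_j)\le2u_j$ for all $j$, and *complete* if $|\mathcal F|u_{J+1}<B$. An incomplete ladder satisfies $8^{J+1}\le m$, so it can be extended. Gaps between geometrically spaced quantiles also serve as local scales in the location estimator of [20].

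**Lemma 4.1** *The following hold.*

(a) *For a calibrated ladder, $s_j/3\le\alpha_j\le8s_j$ when $j\ge1$, and $s_0/24\le\alpha_0\le8s_0$.*

(b) *For any ladder, with $\beta=\max_j\alpha_j/\min_j\alpha_j$,*

$$
|c^T(\omega_t-\omega^*)|\le6m\,s_0^{-1}\big(t_J+\beta\|\xi\|\big)\|c\|_\Sigma.
$$

*Proof* (a) By Lemma 2.1(b), $2\alpha_j$ is the integral of $s(u)/u$ over an interval that contains $[2u_j,4u_j]$ and lies in $[u_j/2,16u_j]$. Hence $s_j\log2\le2\alpha_j\le16s_j$. For $j=0$, use $s_0/8\le s_1\le s_0$.

(b) We have $|x|_{t_J}^2\le\ell_j(x)\le x^2$. Comparing the objective at $\omega_t$ and at $\omega^*$ gives $|y_i-A_i^T\omega_t|\le t_J+\beta\|\xi\|$. Thus $\|A(\omega_t-\omega^*)\|\le2\sqrt m\,(t_J+\beta\|\xi\|)$. Now apply Proposition 2.1(c). □

**Proposition 4.1** *For a complete calibrated ladder, $\Gamma\preceq CB^2\Sigma$.*

*Proof* Let $K\ge1$ be least with $\Gamma\preceq K\Sigma$, and put $\sigma_i=\|A_i\|_\Sigma$. Given $i$, let $k\le J$ be the largest index with $s_k\ge24B\sqrt K\sigma_i$, and let $k=0$ if there is none. By (12) and Lemma 4.1(a), $u_j/s_j^2\le64I_{j(i)}$ for all $j\le k$. Lemma 2.2(b) gives

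$$
\kappa(\sigma_i)\le\frac1{s_0^2}+7\sum_{j=1}^k\frac{u_j}{s_j^2}+\frac{2u_k}{s_k\sigma_i}\le CL\,I_{j(i)}+\frac{2u_k}{s_k\sigma_i}.\tag{14}
$$

There are two cases.

(i) Suppose $s_J<24B\sqrt K\sigma_i$. Since $s_j\le8s_{j+1}$, we have $s_k\le192B\sqrt K\sigma_i$. The last term of (14) is then at most $CB\sqrt K\,I_{j(i)}$.

(ii) Otherwise $k=J$ and $i\in\mathcal F$. Let $E$ be the sum of $2u_J(s_J\sigma_i)^{-1}A_iA_i^T$ over these samples. By completeness,

$$
\operatorname{tr}(\Sigma E)\le|\mathcal F|\,\frac{2u_J}{24B}\le\frac23,
$$

so $E\preceq\frac23\Sigma^{-1}$.

Multiplying (14) by $A_iA_i^T$ and summing gives $\Sigma^{-1}\preceq CB\sqrt K\,\Gamma^{-1}+\frac23\Sigma^{-1}$. Hence $K\le CB\sqrt K$. □

Next we show that $\Gamma$ controls the error in every direction. Poincaré inequalities were used for coordinates of fixed design M-estimators in [14], under regularity conditions on the design and the loss. Our loss is flat on much of the data, so we first analyze a modified estimator whose curvature cannot be lost when the fit moves.

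**Proposition 4.2** *For each fixed calibrated ladder, there is an event $\mathcal E_t$ of probability at least $1-2e^{-p}$ such that, for all $c\in\mathbb R^n$ and $2\le q\le p$,*

$$
\big\|\mathbf 1_{\mathcal E_t}\,c^T(\omega_t-\omega^*)\big\|_{L^q}\le Cq\,\|c\|_\Gamma.
$$

*Proof* In expressions concerning sample $i$, we write $j$ for $j(i)$. Let $\psi_i=\frac12\ell_j'$ and $b_i=s_j/8$.

(i) *The modified equation.* If $j=0$, put $\chi_i=1$. If $j\ge1$, put $\chi_i=\zeta_i^2$, where $\zeta_i:\mathbb R\to[0,1]$ is smooth and even, vanishes for $|x|\le t_j+b_i$, equals one for $|x|\ge t_j+2b_i$, and satisfies $|\zeta_i'|\le2/b_i$. Since $Q(u_j/4)-Q(u_j/2)\ge s_j/4$, we have $\mathbb E\chi_i(\xi_i)\ge u_j/4$.

Let $\lambda(\xi)$ be the least eigenvalue of

$$
\sum_i\alpha_j^{-2}\chi_i(\xi_i)\,\Gamma^{1/2}A_iA_i^T\Gamma^{1/2}.
$$

The mean of this matrix dominates $\frac14I$. By (11), its random summands have norm at most $B^{-2}$, and the deterministic summands can be split into pieces that small.

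The matrix Chernoff inequality [17] applies to sums of independent positive semidefinite $n\times n$ matrices of norm at most $R$. If the mean of the sum has least eigenvalue $a$, it bounds by $ne^{-a/(8R)}$ the probability that the sum has least eigenvalue at most $a/2$. Therefore

$$
\mathbb P(\lambda\le1/8)\le me^{-B^2/32}.\tag{15}
$$

Define

$$
\tilde\psi_i(x,z)=(1-\chi_i(x))\,\psi_i(x-z)+\chi_i(x)\,(\psi_i(x)-z).
$$

This equals $\psi_i(x-z)$ if $j=0$ or $|z|\le b_i$. Moreover, $h_i:=-\partial_z\tilde\psi_i$ lies in $[\chi_i(x),1]$. On $\{\lambda>0\}$, the equation

$$
\sum_i\alpha_j^{-2}\,\tilde\psi_i(\xi_i,A_i^Tv)\,A_i=0\tag{16}
$$

is the optimality condition of a strongly convex function of $v$. It has a unique solution $v(\xi)$, which is odd and continuously differentiable. Since $\|A_i\|_\Gamma\le\alpha_j$ for every sample, strong convexity also gives, on $\{\lambda\ge1/16\}$,

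$$
\|v\|_{\Gamma^{-1}}\le16\sum_i\frac{|\xi_i|}{\alpha_j}\le\frac{Cm}{s_0}\sum_i|\xi_i|.\tag{17}
$$

(ii) *A gradient bound.* Let $g=\max_{i:\,j(i)\ge1}|A_i^Tv|/b_i$, with $g=0$ if there is no such sample. We claim that, at $(x,z)=(\xi_i,A_i^Tv)$,

$$
\mu(x)\,|\partial_x\tilde\psi_i|\le C\alpha_j(1+g)\sqrt{h_i}.\tag{18}
$$

For $j=0$ this follows from $\mu\le s_0$. For $j\ge1$,

$$
\partial_x\tilde\psi_i=h_i+\chi_i'(x)\big(\psi_i(x)-z-\psi_i(x-z)\big).
$$

If $h_i\ne0$, then $|x|\ge t_{j-1}-|z|$, so Lemma 2.1 gives $\mu(x)\le16s_j+|z|$. The second term has absolute value at most $4\sqrt{h_i}\,|z|/b_i$. It vanishes unless $|x|\ge t_j$, in which case $\mu(x)\le2s_j$. This proves (18).

Let $H=\sum_i\alpha_j^{-2}h_iA_iA_i^T\succeq\lambda\Gamma^{-1}$. Differentiating (16) gives

$$
\partial_i(c^Tv)=\alpha_j^{-2}\,(\partial_x\tilde\psi_i)\,A_i^TH^{-1}c.
$$

By (18), on $\{\lambda\ge1/16\}$,

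$$
|\nabla(c^Tv)|_\mu^2\le C(1+g)^2\,c^TH^{-1}c\le C(1+g)^2\|c\|_\Gamma^2.\tag{19}
$$

(iii) *Moments.* Put $\Theta=\min\{1,\max\{0,16\lambda-1\}\}$, and extend $\Theta v$ and $\Theta g$ by zero where $\Theta=0$. The function $\Theta$ is even and Lipschitz. Its gradient vanishes outside $\{1/16\le\lambda\le1/8\}$, and $|\nabla\Theta|_\mu\le C\sqrt m$ because $\mu|\chi_i'|\le C$. By (15), (17) and the Cauchy–Schwarz inequality,

$$
\big\|\,c^Tv\;|\nabla\Theta|_\mu\big\|_{L^p}\le Cm^{5/2}p\,\big(me^{-B^2/32}\big)^{1/(2p)}\|c\|_\Gamma\le\|c\|_\Gamma
$$

when $B_0$ is large. Apply Lemma 2.1(c) to the odd function $\Theta c^Tv$. With (19), this gives

$$
\|\Theta c^Tv\|_{L^q}\le Cq\,\big(1+\|\Theta g\|_{L^p}\big)\|c\|_\Gamma\qquad(2\le q\le p).\tag{20}
$$

Now take $q=p$ and $c=A_i$ for each sample with $j(i)\ge1$. By (11) and $m^{1/p}\le e$,

$$
\|\Theta g\|_{L^p}\le\frac{Cp}B\big(1+\|\Theta g\|_{L^p}\big).
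$$

The left side is finite by (17). Hence it is at most $1/e$ when $B_0$ is large.

Let $\mathcal E_t=\{\Theta=1,\ g\le1\}$. By (15) and Markov's inequality, it has probability at least $1-2e^{-p}$. On this event, (16) is the optimality condition of (13) at $\omega^*+v$, and the Hessian there is $2H\succ0$. Thus $\omega_t=\omega^*+v$, and (20) completes the proof. □

**Theorem 4.1** *For every $c\in\mathbb R^n$, we have $\mathcal M(c)\le CL^2\,c^T\Sigma c$. Consequently (3) holds.*

*Proof* Use $t_j=Q(u_j)$, and stop at the first complete ladder. Propositions 4.1 and 4.2, with $q=2$, bound the contribution of $\mathcal E_t$ to the mean square error by $CL^2\|c\|_\Sigma^2$. For the complement, Lemma 4.1(a) gives $\beta\le192m$ and $t_J\le16Js_0$. Hence Lemma 4.1(b) gives

$$
|c^T(\omega_t-\omega^*)|\le Cm^2\big(1+\|\xi\|/s_0\big)\|c\|_\Sigma.\tag{21}
$$

The $L^4$ norm of the right side is at most $Cm^{5/2}\|c\|_\Sigma$. So any event of probability at most $Cm^{-10}$ contributes at most $C\|c\|_\Sigma^2$ to the mean square error. □

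## 5 An adaptive algorithm

It remains to build the ladder without knowing $f$. The fitted values of the samples in $\mathcal F$ are accurate enough for their residuals to reveal the next quantile. If $\mathcal F$ is too small for this purpose, the ladder is complete, and Proposition 4.1 shows that no further quantile is needed. We round each estimated quantile so that the same data can be used at every stage.

**Algorithm 5.1** *(Smooth SVR with adaptive tubes)*

**Step 0** Set $J=0$ and $t_0=0$.

**Step 1** Assign the levels as in Sect. 4, solve (13), and set $\hat\omega=\omega_t$. If the ladder is complete, stop.

**Step 2** Put $N=|\mathcal F|u_{J+1}$. Among the numbers $|y_i-A_i^T\hat\omega|$, $i\in\mathcal F$, let $q^-$ be the $\lceil3N/2\rceil$-th largest and $q^+$ the $\lceil3N/4\rceil$-th largest. If $q^-=q^+$, stop.

**Step 3** Let $\delta$ be the largest integer power of two not exceeding $q^+-q^-$. Let $t_{J+1}$ be the smallest multiple of $\delta$ in $[q^-,q^+]$, and put $\alpha_{J+1}=(t_{J+1}-t_J)/2$.

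**Step 4** If $0<\alpha_1/(24m)\le\alpha_{J+1}\le24\alpha_1$, increase $J$ by one and go to Step 1. Otherwise stop.

The output is the last $\hat\omega$. The algorithm solves at most $1+\log_8m$ convex problems with twice continuously differentiable objectives. We assume that they are solved exactly.

**Theorem 5.1** *Let $A$ have full column rank, and let the errors in (2) be independent with a common even log-concave density. Then the output of Algorithm 5.1 has the following properties.*

(a) *$\mathbb E\hat\omega=\omega^*$.*

(b) *$\operatorname{Cov}(\hat\omega)\preceq CL^4\,\Sigma$.*

(c) *$\operatorname{Var}(c^T\hat\omega)\le CL^6\,\mathcal M(c)$ for every $c\in\mathbb R^n$.*

*Proof* (a) Step 4 ensures $\beta\le576m$. If $J\ge1$, it also ensures $t_J\le24Jt_1$. The number $t_1$ is at most the largest absolute least squares residual, so $t_1\le\|\xi\|$. By Lemma 4.1(b), the output always satisfies (21), and hence has finite moments.

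All decisions of the algorithm depend on $y$ only through absolute residuals. By induction over the stages, $\hat\omega-\omega^*$ is an odd function of $\xi$ alone. This proves (a).

(b) Let $\delta_j$ be the least integer power of two that is at least $s_j/8$. Let $\mathcal L$ be the deterministic family of calibrated ladders in which each $t_j$ is a multiple of $\delta_j$. For $j\ge1$, the interval $[Q(2u_j),Q(u_j/2)]$ has length at most $2s_j$. Thus each $t_j$ has at most 17 possible values, and $|\mathcal L|\le2m^2$.

Fix an incomplete ladder $t\in\mathcal L$, and write $u=u_{J+1}$. Its set $\mathcal F$ is deterministic, and $|\mathcal F|u\ge B$. By Proposition 4.2 and Markov's inequality, outside an event of probability $(m+2)e^{-p}$,

$$
|A_i^T(\omega_t-\omega^*)|\le Cp\,\alpha_J/B\le s_{J+1}/100\qquad\text{for all }i\in\mathcal F,\tag{22}
$$

provided $B_0$ is large.

Let $\bar q^-$ and $\bar q^+$ be the order statistics of Step 2 computed from $|\xi_i|$, $i\in\mathcal F$. By the binomial Chernoff bound, outside an event of probability $4e^{-B/C}\le e^{-p}$,

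$$
1.4u\le S(\bar q^-)\le1.6u,\qquad0.7u\le S(\bar q^+)\le0.8u.\tag{23}
$$

Suppose (22) and (23) hold. Then $|q^\pm-\bar q^\pm|\le s_{J+1}/100$. Lemma 2.1(b) gives $Q(v)-Q(v')\ge\frac12s_{J+1}\log(v'/v)$ for $u/2\le v\le v'\le1$. It follows that

$$
Q(2u)\le q^-<q^+\le Q(u/2),\qquad q^+-q^-\ge s_{J+1}/4.
$$

Hence $\delta$ in Step 3 is a multiple of $\delta_{J+1}$, and the extended ladder belongs to $\mathcal L$. It passes Step 4 by Lemma 4.1(a).

Let $\mathcal E$ be the event that $\mathcal E_t$ holds for all $t\in\mathcal L$, and that (22) and (23) hold for all incomplete $t\in\mathcal L$. A union bound gives $\mathbb P(\mathcal E^c)\le Cm^3e^{-p}\le Cm^{-10}$. The initial ladder belongs to $\mathcal L$. On $\mathcal E$, the algorithm therefore stays in $\mathcal L$ and stops at a complete ladder. Propositions 4.1 and 4.2 give

$$
\big\|\mathbf 1_{\mathcal E}\,c^T(\hat\omega-\omega^*)\big\|_{L^2}\le\Big(\sum_{t\in\mathcal L\text{ complete}}\big\|\mathbf 1_{\mathcal E_t}c^T(\omega_t-\omega^*)\big\|_{L^p}^p\Big)^{1/p}\le CpB\,\|c\|_\Sigma.
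$$

By (21), the event $\mathcal E^c$ adds at most $C\|c\|_\Sigma^2$ to the mean square error. This proves (b).

(c) Combine (b) with Theorem 3.2. □

## 6 Nonlinear kernels and examples

For the reduced kernel model used in [11], fix inputs $x_1,\dots,x_m$ and centers $z_1,\dots,z_k$. Put

$$
a(x)=\big(K(x,z_1),\dots,K(x,z_k),1\big)^T,\qquad A_i=a(x_i).
$$

Suppose that $A$ has full column rank and that the regression function is exactly $a(x)^T\omega^*$. Theorem 5.1(c) with $c=a(x)$ shows that, at every point $x$, the standard error of the prediction is within a factor $CL^3$ of the minimax value. The kernel need not be positive definite, and the kernel matrix may be arbitrarily ill conditioned. Approximation error is not covered.

We close with four examples. The symbol $\asymp$ means comparability up to universal constants.

1. For Gaussian or Laplace noise, $\kappa\asymp s_0^{-2}$. Thus $\Sigma$ is comparable to the covariance of least squares.

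2. For uniform noise on $[-1,1]$, we have $s(u)=u$ and $\kappa(\sigma)\asymp1/\sigma$ for $\sigma\le1$. Let $w_i\in(0,1]$ be the $\ell_1$ Lewis weights [8], defined by $w_i^2=A_i^T(\sum_lw_l^{-1}A_lA_l^T)^{-1}A_i$. Proposition 2.1(b) gives
$$
\Sigma\asymp\Big(\sum_iw_i^{-1}A_iA_i^T\Big)^{-1}.
$$
So the minimax error of the $i$-th fitted value is its Lewis weight, within a factor $CL$ on either side.

3. If all leverages $A_i^T(A^TA)^{-1}A_i$ equal $n/m$, then
$$
\Sigma=\kappa(\sigma)^{-1}(A^TA)^{-1},\qquad\text{where }\sigma^2\kappa(\sigma)=n/m.
$$
An analogous scalar equation appears in the asymptotic theory of Gaussian designs [2]. Take uniform noise and a matrix with entries $\pm1$ and orthogonal columns. Each coefficient then has minimax error $\sqrt n/m$ up to logarithms, while least squares has error of order $m^{-1/2}$. A two-point argument cannot give this lower bound. Indeed, $\|Av\|_1\ge m|v_1|$, so two parameters can be told apart as soon as their first coordinates differ by a large multiple of $1/m$.

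4. Some logarithm is necessary in the lower bound of (3). Take uniform noise and the $m=2k$ rows $e_l\pm e_0$, $1\le l\le k$. Example 3 gives $e_0^T\Sigma e_0\asymp1/k$. Differences within the pairs form a location problem with triangular noise. For a density proportional to $e^{-V}$ with $V$ strictly convex, the Brascamp–Lieb inequality [7] bounds the variance by the mean of $1/V''$. Applied to the flat-prior posterior, it bounds the constant risk of the posterior mean by $C\,\mathbb E(\sum_{l\le k}W_l^{-1})^{-1}$, with independent uniform $W_l$. The sum is always at least $k$. By Chebyshev's inequality applied to $\sum_l\min\{W_l^{-1},\sqrt k\}$, it is at least $\frac14k\log k$ with probability $1-O(k^{-1/2})$. Hence $\mathcal M(e_0)=O(1/(k\log k))$.

We do not claim that the exponents of $L$ in (3) and (4) are sharp. The constant $B_0$ has not been optimized, and the algorithm has not been tested numerically.

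## References

1. Baraud, Y., Birgé, L., Sart, M.: A new method for estimation and model selection: $\rho$-estimation. Invent. Math. **207**, 425–517 (2017)
2. Bean, D., Bickel, P.J., El Karoui, N., Yu, B.: Optimal M-estimation in high-dimensional regression. Proc. Natl. Acad. Sci. USA **110**, 14563–14568 (2013)
3. Bickel, P.J.: On adaptive estimation. Ann. Stat. **10**, 647–671 (1982)
4. Bobkov, S., Ledoux, M.: Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Relat. Fields **107**, 383–400 (1997)
5. Bobrovsky, B.Z., Mayer-Wolf, E., Zakai, M.: Some classes of global Cramér–Rao bounds. Ann. Stat. **15**, 1421–1438 (1987)
6. Bollobás, B., Thomason, A.: Threshold functions. Combinatorica **7**, 35–38 (1987)
7. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
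8. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 183–192 (2015)
9. Compton, S., Schramm, T.: Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402 (2026)
10. Compton, S., Valiant, G.: Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730 (2025)
11. Gu, W., Chen, W.-P., Ko, C.-H., Lee, Y.-J., Chen, J.-S.: Two smooth support vector machines for $\varepsilon$-insensitive regression. Comput. Optim. Appl., https://doi.org/10.1007/s10589-017-9975-9 (2017)
12. Kao, Y.-C., Xu, M., Zhang, C.-H.: Choosing the $p$ in $L_p$ loss: rate adaptivity on the symmetric location problem. arXiv:2303.01992 (2023)
13. Lee, Y.-J., Hsieh, W.-F., Huang, C.-M.: $\varepsilon$-SSVR: a smooth support vector machine for $\varepsilon$-insensitive regression. IEEE Trans. Knowl. Data Eng. **17**, 678–685 (2005)
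14. Lei, L., Bickel, P.J., El Karoui, N.: Asymptotics for high dimensional regression M-estimates: fixed design results. Probab. Theory Relat. Fields **172**, 983–1079 (2018)
15. Schölkopf, B., Smola, A.J., Williamson, R.C., Bartlett, P.L.: New support vector algorithms. Neural Comput. **12**, 1207–1245 (2000)
16. Smola, A.J., Murata, N., Schölkopf, B., Müller, K.-R.: Asymptotically optimal choice of $\varepsilon$-loss for support vector machines. In: Proceedings of ICANN 98, pp. 105–110 (1998)
17. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
18. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
19. Vapnik, V.: The Nature of Statistical Learning Theory. Springer, New York (1995)
20. Wang, Q., Gao, C.: Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749 (2026)
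21. Yi, Y., Neykov, M.: Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. Bernoulli **30**, 534–553 (2024)
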